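# Spectrum Holes in Federated Edge Learning: A Sharp Ceiling on Scavenging and a Root Law for Planned Reassignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *federated edge learning* (FEEL) with frequency-division access, the band reserved for a device is idle until that device finishes computing. Zeng, Du, Huang and Leung first optimize bandwidths and processor speeds, and then lend these *spectrum holes* to devices that are already uploading. We ask how much such scavenging can ever save. We use their model: flat channels, orthogonal access, cubic processor power, and no caps on speed or transmit power. The answer is 44.39…% of the sum energy. This ceiling holds for any number of devices, any load, and any reassignment of the spectrum in which no device computes for longer than planned. It is sharp already for two devices. For links with general convex energy functions, scavenging saves at most 2/3, and fading links show that this is sharp too. A water-filling rule scavenges optimally, while the acceleration-rate rule of Zeng et al. recovers a fraction $\Theta(1/K)$ of the available saving in the worst case over $K$ devices. Finally, we let the speeds be planned together with $n\ge2$ successive bandwidth allocations. For every load $R\ge3$ nat/s/Hz, we determine the worst-case energy ratio to the unrestricted optimum within absolute constants. For fixed $n$ it is $\Theta((R/\ln R)^{2/n})$.

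## I. Introduction

*Federated edge learning* (FEEL) trains a model on data that remain on wireless devices [1], [2]. In each round, every device computes an update and uploads it before a common deadline. Both steps consume energy, and both become cheaper when given more time. Dividing the round between them, and the band among the devices, is the task of *computation-and-communication resource management* (C²RM). A band reserved for a whole round is idle while its owner computes. In this work, we determine how much energy can be recovered from this idle spectrum.

### A. Resource Management with Fixed Bandwidths

Many energy-efficient designs keep the bandwidths fixed within a round. They are optimized for given computing times in [3], and jointly with the processor speeds in [4]. Mo and Xu [5] instead use time-division or non-orthogonal access after a computing stage common to all devices. Zeng, Du, Huang and Leung [1] consider devices with both a CPU and a GPU. They characterize the optimal frequency-division design by equilibriums among the marginal energies of time, bandwidth and workload.

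### B. Spectrum Holes and Time-Varying Allocation

The same work [1] calls the idle blocks *spectrum holes* and proposes to scavenge them. After the fixed allocation has been optimized, each hole is lent to the uploading device with the smallest *acceleration rate*, the second derivative of its energy with respect to bandwidth. A saving of 10.6% is reported in one experiment.

The closest later work is by Zheng et al. [6]. They optimize speeds and time-varying resource blocks to minimize latency under energy budgets. Their algorithm converges to a stationary point, and their comparison with rigid allocation is by simulation. To our knowledge, no published result limits the saving from scavenging, gives a guarantee for the acceleration-rate rule, or bounds the number of reassignments that a round needs.

It is not evident that any limit below 100% exists. Transmit energy is exponential in spectral efficiency, so a small hole can reduce it by an arbitrarily large factor.

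### C. Contributions

Unless stated otherwise, the results concern the model of [1], recalled in Section II.

- **A sharp ceiling.** Scavenging saves at most 44.39…% of the sum energy. The reason is that the equilibriums of [1] tie the value of the holes to the computation energy, which scavenging does not reduce. We also find the sharp ceiling when processors may slow down by a given factor, and the sharp ceiling 2/3 for scavenging on general convex links.
- **Rules for scavenging.** Successive water-filling is exactly optimal. The acceleration-rate rule always recovers at least $1/(3.2(K-1))$ of the optimal saving, and it cannot guarantee more than $1/(K-1)$.
- **A root law for planned reassignment.** When the speeds are planned together with $n\ge2$ bandwidth allocations, we find the order of the worst-case loss, uniformly in $n$ and in the load $R\ge3$. A constant loss requires, and is achieved by, $n=\Theta(\ln R)$ allocations, whatever the number of devices.

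Lemma 1 is essentially the equilibrium characterization of [1]. We also use three standard tools: the log-log convexity of posynomials [7], greedy allocation under nested constraints [8], and randomly shifted geometric grids [9].

## II. Models and Metrics

Consider one round with $K\ge2$ scheduled devices, latency $T$ and bandwidth $B$. Each device uploads $L$ bits. We measure time in units of $T$ and bandwidth in units of $B$, and write $\ell=L\ln2/(BT)$. The *load* is $R=K\ell$, in nat/s/Hz.

### A. Computation Model

Processor power is cubic in speed. With the optimal CPU-GPU workload partitioning and speed scaling [1, Proposition 1], device $k$ spends energy $a_k/s_k^2$ to finish computing at time $s_k\in(0,1)$. The coefficient $a_k>0$ depends on its workload and its two processors. Speeds are not capped.

### B. Multiple-Access Model

A *policy* specifies the times $s_k$ and measurable bandwidths $b_k(t)\ge0$ on $[0,1]$, with $b_k(t)=0$ for $t<s_k$ and $\sum_kb_k(t)\le1$. Device $k$ obtains the time-frequency *area* $A_k=\int_0^1b_k(t)\,dt$.

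Channels are flat and constant over the round, and transmit power is not capped. By Jensen's inequality, the cheapest way to use an area is at the constant spectral efficiency $\rho_k=\ell/A_k$. The *sum energy* is therefore

$$E=\sum_k\frac{a_k}{s_k^2}+\sum_kc_k\,g(A_k),\tag{1}$$

where $c_k>0$ is inversely proportional to the channel power gain and

$$g(A)=A\left(e^{\ell/A}-1\right)=\sum_{j\ge1}\frac{\ell^j}{j!}A^{1-j}.\tag{2}$$

The function $g$ is convex and decreasing, with

$$-g'(A)=\psi(\ell/A),\qquad \psi(\rho)=(\rho-1)e^\rho+1.\tag{3}$$

An *instance* consists of $K$, $\ell$ and arbitrary positive coefficients $\{a_k,c_k\}$.

### C. Fixed Allocation and Scavenging

Under a fixed allocation, device $k$ uses a constant bandwidth $B_k$ during its upload time $t_k=1-s_k$. The joint C²RM problem of [1] is

$$\textbf{(P1)}\qquad\min_{\{s_k,B_k\}}\ \sum_k\left[\frac{a_k}{s_k^2}+c_k\,g(B_kt_k)\right]\quad\text{s.t.}\quad\sum_kB_k\le1 .$$

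Let $X$ and $Y$ be the total computation and communication energies at its solution, and let $Y_k$ be the communication energy of device $k$. At time $t$, the holes have total bandwidth

$$H(t)=\sum_{k:\,s_k>t}B_k .$$

A *scavenging policy* keeps the computing times of this solution and has $b_k(t)\ge B_k$ for $t\ge s_k$. It thus only distributes $H(t)$ among devices that have finished computing. Its *saving* is $X+Y$ minus its sum energy.

## III. The Ceiling on Scavenging

In this section, we first relate the holes to the computation energy and then derive the ceilings.

### A. Value of the Holes at Equilibrium

**Lemma 1** (C² Equilibrium). *Problem P1 has a unique solution. A point with $0<s_k<1$, $B_k>0$ and $\sum_kB_k=1$ is that solution if and only if, for some $\nu>0$,*

$$c_k\psi(\rho_k)=\frac{\nu}{t_k},\qquad \frac{a_k}{s_k^2}=\frac{\nu B_ks_k}{2t_k},\qquad\forall k,\tag{4}$$

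*where $\rho_k=\ell/(B_kt_k)$. For any $\ell$, every such point solves P1, with $\nu=1$, for suitable coefficients.*

*Proof:* See Appendix A.

Summing the second equality in (4) and using $\ln(1/t_k)\le s_k/t_k$ gives

$$\nu\int_0^1\frac{H(t)}{1-t}\,dt=\nu\sum_kB_k\ln\frac1{t_k}\le2X.\tag{5}$$

By the first equality in (4), a unit of area at time $t$ saves at most $\nu/(1-t)$. Hence (5) says that valuable holes occur only together with a large computation energy.

### B. Flat Channels

For $\beta\ge1$, let $x_\beta$ be the unique positive root of $e^x=\beta^2(x+3)$, and define

$$\kappa(\beta)=\beta^2\,\frac{x_\beta+3}{x_\beta+1}.$$

**Theorem 1** (Sharp Ceiling). *Let $\{s_k,B_k\}$ solve P1 and let $\beta\ge1$. Every policy whose computing times are at most $\beta s_k$ has sum energy*

$$E\ \ge\ \frac{X}{\beta^2}+Ye^{-2X/Y}\ \ge\ \frac{X+Y}{\kappa(\beta)}.\tag{6}$$

*In particular, a scavenging policy saves at most the fraction*

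$$1-\frac1{\kappa(1)}=\frac{2}{x_1+3}=0.4439\ldots$$

*of the sum energy. For every $K\ge2$ and $\beta\ge1$, the constant $\kappa(\beta)$ cannot be decreased. For $\beta=1$, it is approached by scavenging policies.*

*Proof:* See Appendix B.

**Remark 1** (Scope of the Ceiling). The bound (6) allows reserved bands to be taken from their owners. It uses only $\sum_kA_k\le1$, and its proof also applies to unequal payloads. It does need the second equality in (4), which can fail when a speed cap is active. The extremal instances have loads tending to infinity, so sharpness is not claimed at a fixed load.

### C. General Links

The exponential term in (6) comes from the form of (2). With convexity alone, a ceiling still exists, but it is higher.

**Theorem 2** (Ceiling for Convex Links). *Replace each $c_kg(A)$ by a positive, convex, continuously differentiable function $E_k(A)$ with $E_k'<0$. Start from an optimal fixed allocation with $0<s_k<1$ and $B_k>0$. Then every scavenging policy saves at most*

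$$\min\{2X,Y\}\le\tfrac23(X+Y).$$

*The constant $2/3$ cannot be decreased, even with two devices, one on a flat link and one on an ergodic two-state fading link with water-filling power control.*

*Proof:* See Appendix C.

## IV. Rules for Scavenging

We return to flat channels and compare the best scavenging policy with the rule of [1]. The devices are indexed so that $s_1\le\dots\le s_K$.

### A. Optimal Policy

The marginal energy per unit of *bandwidth* is the same for all devices at equilibrium. For this reason, [1] selects devices by a second derivative. A hole, however, is a piece of *area*. By (4), the marginal energy per unit of area is $\nu/t_k$, which varies across devices. Following this first derivative is already optimal.

Let $A_k(\lambda)$ be the unique solution of $c_k\psi(\ell/A)=\lambda$.

> **Algorithm 1: Scavenging by Successive Water-Filling**
>
> **Initialization:** Solve P1 and set $A_k=B_kt_k$.
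>
> **For** $j=1,\dots,K-1$:
> - Compute the hole area $h_j=(s_{j+1}-s_j)\sum_{i>j}B_i$, and skip this stage if $h_j=0$.
> - Find $\lambda_j$ such that the updates $A_k\leftarrow\max\{A_k,A_k(\lambda_j)\}$ for $k\le j$ add exactly $h_j$ in total, and apply them.
> - Divide the holes of $[s_j,s_{j+1})$ according to these increments.

**Proposition 1** (Optimal Scavenging). *Algorithm 1 maximizes the saving over all scavenging policies.*

*Proof:* See Appendix D.

### B. The Acceleration-Rate Rule

The acceleration rate of device $k$ is $\varphi_k=c_kt_k^2\,g''(B_kt_k)$, evaluated at the solution of P1. At time $t$, the rule of [1] gives all of $H(t)$ to the device with the smallest $\varphi_k$ among those with $s_k\le t$. We take the rule in continuous time, break ties by a fixed order, and let each device use its area optimally. Let $S_{\rm acc}$ be its saving and $S^*$ the saving of Algorithm 1.

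**Theorem 3** (Worst Case of the Acceleration-Rate Rule). *Every instance satisfies*

$$S_{\rm acc}\ge\frac{S^*}{3.2\,(K-1)}.$$

*For every $K\ge2$ and $\varepsilon>0$, some instance has $S^*>0$ and $S_{\rm acc}\le(1+\varepsilon)S^*/(K-1)$. There are also instances with*

$$S^*>0.44\,(X+Y)\qquad\text{and}\qquad S_{\rm acc}<\frac{0.58}{K-1}\,(X+Y).$$

*Proof:* See Appendix E.

**Remark 2** (Best and Worst Cases). For $K=2$, the rule is optimal, so it approaches the ceiling of Theorem 1. For large $K$, it can keep feeding one device after that device has almost no energy left to save.

## V. Extension: Planned Reassignment

By Theorem 1, going beyond the ceiling requires slowing some processors down. The extremal policy in Appendix B does so and changes the bandwidths only once. Since $\kappa(\beta)>\beta^2$, one planned reassignment can beat every scavenging policy by an unbounded factor. We now ask how many reassignments are needed to approach the best policy.

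**Definition 1** (Phases). An *$n$-phase policy* divides the round into at most $n$ intervals. In each interval, every device holds a constant bandwidth, and these bandwidths sum to at most $1$. A device transmits on what it holds once it has finished computing. The intervals, bandwidths and computing times are chosen jointly.

Let $\Gamma_n(R)$ be the supremum, over all instances of load $R$, of the infimum sum energy of $n$-phase policies divided by that of all policies.

**Theorem 4** (Root Law). *Let $n\ge2$, $R\ge3$ and $Z=R/\ln R$. Then*

$$2^{-24}\,\Psi\le\Gamma_n(R)\le17\,\Psi,\qquad\text{where}\quad\Psi=\frac{Z^{2/n}}{\min\{n,\ 1+(\ln Z)/n\}}.$$

*Proof:* See Appendix F.

**Remark 3** (Number of Reassignments). The worst-case ratio has order $R/\ln R$ with one reassignment and $\sqrt{R/\ln R}$ with three. Since $Z^{1/n}\le\Psi\le Z^{2/n}$, it stays bounded as $R\to\infty$ exactly when $n=\Omega(\ln R)$. The upper bound converts any given policy into an $n$-phase policy. It does not provide an algorithm for finding the unrestricted optimum. The constants have not been optimized.

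## VI. Numerical Illustration

With $\beta=1$, the first inequality in (6) bounds the saving using only the share of computation in the sum energy. A designer can therefore evaluate it as soon as P1 is solved. The values below come from this formula. By Appendix B, each is approached by instances whose computation share tends to the stated value.

| Computation share $X/(X+Y)$ | 5% | 20% | 42.9% | 70% | 90% |
|---|---|---|---|---|---|
| Largest possible saving | 9.5% | 31.5% | 44.4% | 29.7% | 10.0% |

Scavenging can thus be substantial only when the computation and communication energies are comparable.

## Appendix

### A. Proof of Lemma 1

The objective decreases in each $B_k$ and tends to infinity when some $s_k$, $t_k$ or $B_k$ tends to zero. A minimizer therefore exists and has $\sum_kB_k=1$.

Take $\ln B_k$ and $\ln t_k$ as variables. The feasible set is then convex. By (2), $g$ is strictly convex in $\ln A=\ln B_k+\ln t_k$, and $a_k/(1-t_k)^2$ is strictly convex in $\ln t_k$. Hence the minimizer is unique, and the Karush–Kuhn–Tucker (KKT) conditions are necessary and sufficient.

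With multiplier $\nu$ for the bandwidth constraint, these conditions read $c_k\psi(\rho_k)t_k=\nu$ and $2a_k/s_k^3=c_k\psi(\rho_k)B_k$. This is (4). For the last claim, set $\nu=1$ and solve (4) for $c_k$ and $a_k$. ∎

### B. Proof of Theorem 1

*1) The bound.* The computation energy of the policy is at least $X/\beta^2$. Let $A_k=B_kt_k$, and let $A_k'$ be the areas of the policy.

By (2), $\ln g$ is a convex function of $\ln A$. By (4), its slope at $A_k$ is $-A_kc_k\psi(\rho_k)/Y_k=-\nu B_k/Y_k$. Therefore

$$c_kg(A_k')\ge Y_k\exp\left(-\frac{\nu B_k}{Y_k}\ln\frac{A_k'}{A_k}\right).$$

Jensen's inequality with weights $Y_k/Y$ gives

$$\sum_kc_kg(A_k')\ge Y\exp\left(-\frac\nu Y\sum_kB_k\ln\frac{A_k'}{A_k}\right).$$

Jensen's inequality with weights $B_k$ gives $\sum_kB_k\ln(A_k'/B_k)\le\ln\sum_kA_k'\le0$. Together with (5), this yields

$$\nu\sum_kB_k\ln\frac{A_k'}{A_k}\le\nu\sum_kB_k\ln\frac1{t_k}\le2X,$$

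which proves the first inequality in (6).

Put $x=2X/Y$. The middle term of (6), divided by $X+Y$, equals

$$f(x)=\frac{x/(2\beta^2)+e^{-x}}{1+x/2}.$$

The derivative $f'(x)$ has the sign of $e^x-\beta^2(x+3)$, so $f$ is smallest at $x_\beta$. Substituting $e^{-x_\beta}=1/(\beta^2(x_\beta+3))$ gives $f(x_\beta)=1/\kappa(\beta)$. Numerically, $x_1=1.5052\ldots$

*2) An extremal family.* Fix $K\ge2$ and $x>0$, and let $\eta\to0$. Call devices $1,\dots,K-1$ *early*, and set

$$s_k=\eta^3,\quad B_k=\frac{1-\eta}{K-1}\quad(k<K),\qquad s_K=B_K=\eta,\qquad\ell=\frac{x}{(K-1)\eta^2}.$$

Choose the coefficients by Lemma 1 so that this point solves P1 with $\nu=1$. By (4),

$$Y_k=B_k\,\frac{e^{\rho_k}-1}{\psi(\rho_k)}\sim\frac{B_k}{\rho_k}.$$

The early devices have $\rho_k\sim x/\eta^2$, while $\rho_K$ has order $\eta^{-3}$. Hence $Y\sim\eta^2/x$, and $Y_K=O(\eta^4)$. Also by (4), $X\sim\eta^2/2$, and the early devices contribute $O(\eta^3)$ to it.

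Since $g(A)=\ell(e^\rho-1)/\rho$ with $\rho=\ell/A$, the following holds for each fixed $u>0$.

> **(∗)** If the area of an early device is multiplied by $1+(u+o(1))\eta^2$, then its spectral efficiency falls by $ux+o(1)$, and its communication energy is multiplied by $e^{-ux}+o(1)$.

Now let device $K$ compute until time $\beta\eta$. Before that time, the early devices share the whole band equally. After it, device $K$ holds bandwidth $\eta(1-\eta)/(1-\beta\eta)$, and the early devices share the rest equally.

The area of device $K$ is unchanged, and the total area of the early devices grows by $\eta^2-\eta^4$. By (∗) with $u=1$, the sum energy is

$$X/\beta^2+Ye^{-x}+o(\eta^2)=(f(x)+o(1))(X+Y).$$

Taking $x=x_\beta$ proves sharpness. For $\beta=1$, this is a scavenging policy. ∎

### C. Proof of Theorem 2

*1) The bound.* The KKT conditions are necessary, so (4) holds with $-E_k'(B_kt_k)$ in place of $c_k\psi(\rho_k)$. Hence (5) holds as well.

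By convexity, an extra area $z$ saves device $k$ at most $\nu z/t_k$. A hole at time $t$ can go only to devices with $t_k\ge1-t$. By (5), the total saving is thus at most $2X$. It is also at most $Y$, and $\min\{2X,Y\}\le\frac13(2X)+\frac23Y$.

*2) The fading link.* On an ergodic link with power gain $\gamma$, water-filling at level $\mu$ gives spectral efficiency $\rho=\mathbb E[\ln(\mu\gamma)]^+$ at power density $P=\mathbb E[\mu-1/\gamma]^+$ [10]. Regarding $P$ as a function of $\rho$, the energy is $E_1(A)=c_1AP(\ell/A)$.

Let $\gamma=\gamma_0>1$ with probability $\eta$, and $\gamma=1$ otherwise. Then $P'=\mu$ is continuous, and $P''=\mu/\Pr(\mu\gamma>1)\ge P'$ except at $\mu=1$. Moreover,

$$-E_1'=c_1(\rho P'-P)>0,\qquad AE_1''=c_1\rho^2P''.$$

If $\ell\ge1$, every feasible area has $\rho\ge1$, so $AE_1''+E_1'>0$. Thus $E_1$ is strictly convex in $\ln A$. As in Appendix A, the KKT conditions are sufficient, and we may prescribe the optimal fixed allocation with $\nu=1$.

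*3) Sharpness.* Let device 2 have a flat link, and prescribe

$$s_1=\eta^3,\quad B_1=1-\eta,\quad s_2=B_2=\eta,\quad \ell=\eta^{-3/2}.$$

Giving the holes to device 1 lowers its spectral efficiency from $\rho_1\sim\eta^{-3/2}$ to some $\rho_1'$ with $\rho_1-\rho_1'\sim\eta^{1/2}$. Choose $\gamma_0$ so that $\eta\ln\gamma_0=\rho_1'$.

For $\mu\ge1$, we then have $\rho=\rho_1'+\ln\mu$ and $P=\mu-1+\eta-\eta/\gamma_0$. Consequently,

$$P(\rho_1)\sim\eta^{1/2},\qquad P'(\rho_1)\to1,\qquad P(\rho_1')\le\eta .$$

The KKT conditions give

$$Y_1=\frac{B_1P(\rho_1)}{\rho_1P'(\rho_1)-P(\rho_1)}\sim\eta^2,\qquad Y_2=o(\eta^2),\qquad X\sim\eta^2/2 .$$

Scavenging multiplies $Y_1$ by $O(\eta^{1/2})$, so the fraction saved tends to $2/3$. ∎

### D. Proof of Proposition 1

Let $z_{jk}\ge0$, for $k\le j$, be the part of $h_j$ given to device $k$. Extra area always helps, so we may require $\sum_{k\le j}z_{jk}=h_j$. Every such array is realizable, and the sum energy is convex in it. It therefore suffices to check the first-order condition: whenever $z_{jk}>0$, device $k$ has the largest final marginal value $c_k\psi(\ell/A_k)$ among devices $1,\dots,j$.

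Stage $j$ replaces the marginal value $v$ of each of these devices by $\min\{v,\lambda_j\}$. A device that receives area ends the stage at $\lambda_j$, which is the largest value among them. Every later stage applies one nondecreasing map to all these values, so the condition is preserved. ∎

### E. Proof of Theorem 3

Scale the coefficients so that $\nu=1$, and put $M_k=1/\varphi_k$. Let

$$F_k(b)=c_k\big[g(B_kt_k)-g((B_k+b)t_k)\big]$$

be the saving of device $k$ from an extra area $bt_k$.

*1) Bounds on $F_k$.* We claim that

$$M_k\left(1-e^{-b/M_k}\right)\le F_k(b)\le\min\{b,\,3M_k\}.\tag{7}$$

By (2), $F_k'$ is a positive combination of negative powers of $B_k+b$, so it is log-convex. Since $F_k'(0)=1$ and $F_k''(0)=-\varphi_k$, we get $F_k'(b)\ge e^{-b/M_k}$. Integration gives the lower bound, and concavity gives $F_k(b)\le b$.

Writing $\rho=\rho_k$, (4) gives

$$\varphi_kF_k(\infty)=\frac{\rho^2e^\rho}{\psi(\rho)}\cdot\frac{e^\rho-1-\rho}{\psi(\rho)}.$$

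Comparing coefficients with $\psi(\rho)=\sum_{j\ge2}(j-1)\rho^j/j!$ shows that

$$\rho^2e^\rho\le(\rho+2)\psi(\rho),\qquad(\rho+3)(e^\rho-1-\rho)\le3\psi(\rho).$$

Hence $\varphi_kF_k(\infty)\le3$, which completes (7).

*2) The guarantee.* Fix $k$ and put $\bar b=t_k^{-1}\int_{s_k}^1H$. No scavenging policy saves more than $F_k(\bar b)$ on device $k$.

Let $J$ be the set of devices that the rule selects at times from $s_k$ onward. Each $j\in J$ has $M_j\ge M_k$. Write $b_jt_j$ for the total extra area that $j$ receives. We show that $\sum_{j\in J}b_j\ge\bar b$.

The device $i$ selected at time $s_k$ is selected throughout a maximal interval $[s_i,t^*)$ containing $s_k$, because the ranking is fixed. Put $I=\int_{s_k}^{t^*}H$. Since $H$ is nonincreasing, $H(s_k)\ge I/t_k$, and so

$$b_it_i\ge(s_k-s_i)H(s_k)+I\ge It_i/t_k .$$

The other devices of $J$ have $t_j\le t_k$ and receive all holes after $t^*$. Adding their contributions gives $\sum_{j\in J}b_j\ge\bar b$.

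The function $M(1-e^{-b/M})$ is increasing in $M$, and is increasing and subadditive in $b$. By (7),

$$S_{\rm acc}\ge M_k\left(1-e^{-\bar b/M_k}\right)\ge\frac{1-e^{-3}}{3}\min\{\bar b,3M_k\}\ge\frac{F_k(\bar b)}{3.2}.$$

Device $K$ can receive no holes. Summing over $k<K$ gives $3.2(K-1)S_{\rm acc}\ge S^*$.

*3) The examples.* In the family of Appendix B, the rule gives all usable holes to one early device. By (∗) with $u=K-1$,

$$\frac{S_{\rm acc}}{X+Y}\to\frac{1-e^{-(K-1)x}}{(K-1)(1+x/2)}.$$

Equal sharing and (6) give

$$\frac{S^*}{X+Y}\to\frac{1-e^{-x}}{1+x/2}.$$

Taking $x$ large proves the second claim, and taking $x=x_1$ proves the third. ∎

### F. Proof of Theorem 4

Put $y=(\ln Z)/n>0$ and $m=\min\{n,1+y\}$, so that $\Psi=e^{2y}/m$.

*1) Upper bound: shrinking the areas.* Take any policy and index the devices so that $s_1\le\dots\le s_K$. Then $\sum_{j\ge k}A_j\le1-s_k$ for every $k$.

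Raise every spectral efficiency by $\Lambda=1+y$, which gives the areas $A_k'=\ell A_k/(\ell+\Lambda A_k)$. Since $g(A)=\ell\int_0^1e^{\rho u}du$, each communication energy grows by a factor of at most $e^{1+y}\le e\Psi$.

The map $A_k\mapsto A_k'$ is concave and increasing, and $\sum_kA_k\le1$. Hence

$$\sum_kA_k'\le1-\delta,\qquad\delta=\frac{\Lambda}{R+\Lambda}.$$

Because $\ln Z\ge\frac12\ln R$, we have $1/\delta\le1+nR/\ln Z\le3nZ$.

Define $r_k=1-\sum_{j\ge k}A_j'$ and $I_k=[r_k,r_k+A_k')$. These intervals are disjoint, and $r_k\ge\max\{s_k,\delta\}$.

*2) Upper bound: choosing the phases.* Consider a grid $\delta=u_0<u_1<\dots<u_{n'}=1$ with $n'\le n$. On $[u_{j-1},u_j)$, give device $k$ the bandwidth

$$\frac{|I_k\cap[u_{j-1},u_j)|}{u_j-u_{j-1}},$$

and keep the first of these allocations in force from time $0$. Let device $k$ compute until the largest grid point $u(r_k)\le r_k$. This is an $n$-phase policy with areas $A_k'$. The computation energy of device $k$ is at most $(r_k/u(r_k))^2$ times its original value.

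Let $d=2y+1+(2/n)\ln(3n)$, so that $d\ge m$, and draw $U$ uniformly from $[0,m]$. As interior grid points, take those numbers $\delta e^{(jd-U)/2}$, $j\ge1$, that lie in $(\delta,1)$. There are at most $n-1$ of them, since $nd-U\ge2\ln(3nZ)$.

For $r\in[\delta,1)$ and $z=2\ln(r/\delta)$,

$$2\ln\frac r{u(r)}\le(z+U)\bmod d .$$

The right side has density at most $1/m$ on $[0,d)$. Therefore

$$\mathbb E\left(\frac r{u(r)}\right)^2\le\frac{e^d}m=e\,(3n)^{2/n}\,\Psi\le17\,\Psi .$$

Some value of $U$ thus gives a sum energy at most $17\Psi$ times the original one.

*3) Lower bound: the instance.* For an integer $N\ge n$, put $Q=(Z/16)^{1/N}$. We prove that

$$\Gamma_n(R)\ge2^{-16}\,\frac{N-n+1}{N}\,Q^2.\tag{8}$$

This is trivial if $Q<2$, since $\Gamma_n\ge1$. Assume that $Q\ge2$, and define the time scales $\sigma_j=Q^{j-N}$ for $0\le j\le N$. In particular, $\sigma_0=16/Z$.

Take $K=\lceil R\rceil$, $\ell=R/K$ and $\tau_k=k/(K+1)$, and set

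$$c_k=e^{-R},\qquad a_k=\sum_{j=1}^Na_{kj},\qquad a_{kj}=\frac{\min\{\tau_k,\sigma_j\}^2}{K\sigma_j}.$$

Consider the policy in which device $k$ computes until $\tau_k$ and then uses the whole band for a time $1/(K+1)$. Its communication energy is at most $e^{R/K}<3$. For each $j$,

$$\sum_k\frac{a_{kj}}{\tau_k^2}\le\frac{K+1}{K\sigma_j}\int_0^1\min\{1,\sigma_j^2/t^2\}\,dt\le4 .$$

Its sum energy is thus at most $7N$. To prove (8), it suffices to show that every $n$-phase policy costs at least $(N-n+1)Q^2/2^{13}$. Since $NQ^2\le Q^{2N}\le R^2$, we may assume that the policy costs at most $R^2$.

*4) Lower bound: little area can be withheld.* Suppose that a fraction $1-\mu$ of the devices has total area at most $1-\alpha$, where $0\le\alpha\le1/2$. We claim that

$$\mu\ge\alpha-\sigma_0/4.\tag{9}$$

We may assume that $\alpha>\mu$. Since $g$ is convex and decreasing, these devices have communication energy at least

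$$e^{-R}(1-\alpha)\left(e^{R(1-\mu)/(1-\alpha)}-1\right)\ge\tfrac14e^{R(\alpha-\mu)}.$$

Hence $R(\alpha-\mu)\le\ln(4R^2)\le4\ln R$, which is (9).

*5) Lower bound: scales without a reassignment.* At least $N-n+1$ of the intervals $(\sigma_{j-1},\sigma_j)$ contain no phase boundary. Fix such an interval. Call a device *late* if $s_k\ge2\sigma_{j-1}$, and let $b$ be the total bandwidth that late devices hold on the interval.

This bandwidth is idle during $(\sigma_{j-1},2\sigma_{j-1})$. Applying (9) to all devices gives $b\sigma_{j-1}\le\sigma_0/4$, so $b\le1/4$. The late devices therefore have total area at most

$$1-(1-b)(\sigma_j-\sigma_{j-1})\le1-3\sigma_j/8 .$$

By (9) and $\sigma_0\le\sigma_j/2$, at least $K\sigma_j/4$ devices are not late. At most $K\sigma_j/8$ devices have $\tau_k<\sigma_j/16$. Hence at least $K\sigma_j/8$ devices satisfy both $s_k<2\sigma_{j-1}$ and $a_{kj}\ge\sigma_j/(256K)$. It follows that

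$$\sum_k\frac{a_{kj}}{s_k^2}\ge\frac{K\sigma_j}{8}\cdot\frac{\sigma_j}{256K}\cdot\frac1{4\sigma_{j-1}^2}=\frac{Q^2}{2^{13}}.$$

Summing over these values of $j$ proves (8).

*6) Lower bound: choosing $N$.* Take $N=n+D$ with $D=\lfloor n/(1+y)\rfloor$. Then $N\le2n$ and $D+1\ge\max\{1,n/(1+y)\}$, so $(N-n+1)/N\ge1/(2m)$. Moreover,

$$Q^2\ge\tfrac1{16}\,e^{2ny/(n+D)}\ge\tfrac1{16}\,e^{2y-2yD/n}\ge\tfrac1{16}\,e^{2y-2}.$$

Substituting into (8) gives $\Gamma_n(R)\ge2^{-21}e^{-2}\Psi\ge2^{-24}\Psi$. ∎
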